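\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\scO}{\mathcal{O}}
\newcommand{\scE}{\mathcal{E}}
\newcommand{\scL}{\mathcal{L}}
\newcommand{\scG}{\mathcal{G}}
\newcommand{\loss}{\mathrm{loss}}
\newcommand{\Path}{\mathrm{Path}}
\newcommand{\fit}{\textsc{landmarkFit}}
\newcommand{\alg}{\textsc{mixAndFit}}

\title{How Many Labels Must a Prediction Read?\\
A Query--Probe--Mistake Tradeoff\\ for Link Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An active link classifier queries some edge signs of a graph and predicts the others, typically by multiplying the signs along one short queried path. We ask what is gained when a prediction may read more than one path, but far less than the whole training set. We work in the $p$-stochastic model, where the signs of a two-clustering are corrupted by arbitrarily correlated flips. With $dn$ queries on an $n$-node graph and $\ell$ labels read per prediction, we show that the best worst-case optimality factor is
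\[
1+\frac{\ln n}{\ln d\,\ln \ell}
\]
up to a multiplicative $\scO(\ln\ln n)$, for all $(\ln\ln n)^2\le d\le n/8$ and $\ln n\le\ell\le n$. Single paths cannot do better than order $\ln n/\ln d$. In particular, on every graph a constant factor is achieved in polynomial time with $n(\ln\ln n)^2$ queries and $n^{o(1)}$ labels read per prediction.
\end{abstract}

\section{Introduction}
The edges of a signed network record whether two individuals are allies or opponents. Structural balance \cite{ha53} suggests that these signs roughly follow a division of the nodes into two camps. In link classification one uses this regularity to infer unobserved signs from observed ones.

Cesa-Bianchi, Gentile, Vitale and Zappella \cite{cgvz12,cgvz13} studied the active version of the problem, where the learner chooses which signs to observe. In their $p$-stochastic model each sign departs from a hidden two-clustering with probability at most $p$, and nothing is assumed about the joint law of the departures. Order of $p|E|$ mistakes are unavoidable unless nearly all edges are queried, so a learner is judged by its \emph{optimality factor}, the ratio of its expected number of mistakes to $p|E|$.

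On $n$-node graphs, the algorithms of \cite{cgvz13} have a constant factor with $\scO(n^{3/2})$ queries, and factor $\scO(k)$ with $\scO(n+(n/k)^{3/2})$ queries. Better combinatorial structures improve on this. The spanning tree learner of \cite{cgvz12}, run on the trees recently constructed in \cite{haj26}, has factor $\scO(\ln n)$ with $n-1$ queries. Graph spanners \cite{addjs93} give factor $\scO(\ln n/\ln d)$ with $dn$ queries. All these learners output the parity of a single path, and for such learners the spanner bound is the best possible. Hence they need $n^{1+\Omega(1)}$ queries for a constant factor.

Short paths have a virtue that the query count does not capture. A prediction of \textsc{starMaker} \cite{cgvz13} depends on at most five training labels, so it can be made on demand, without collecting the other answers. At the opposite extreme, one can query a linear-size sparsifier \cite{bss12} and search for the two-clustering that fits it best. This clustering differs from the hidden one on a cut whose weight is at most twice the flipped weight, so the factor is constant. However, each prediction may now depend on the entire training set.

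This paper is about the range between these extremes: \emph{how many training labels does an accurate prediction have to read?} We say that a label is \emph{probed} when it is read in the course of one prediction. With $dn$ queries and $\ell$ probes, we prove that the best worst-case factor lies between constant multiples of
\[
1+\frac{\ln n}{\ln d\,\ln\ell}
\qquad\text{and}\qquad
1+\frac{\ln n}{\ln d\,\ln\ell}\,\ln\frac{2\ln n}{\ln \ell}~.
\]
Thus the logarithms of the two resources multiply. For example, $d=\ell=\exp\sqrt{\ln n\ln\ln n}$ is enough for a constant factor, while $d=\ell=\exp\bigl(o(\sqrt{\ln n})\bigr)$ is not. Most of the work goes into the upper bound, which holds on every graph, for every $p$, and with no additive error. It rests on a fractional decomposition of an arbitrary graph into weighted pieces on which random walks mix in $\scO\bigl(\frac{\ln n}{\ln d}\ln\ln n\bigr)$ steps.

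Summing the parities of many walks is the idea behind the matrix exponential heuristic of \cite{klb09}, the experimental baseline of \cite{cgvz13}. The local algorithms with guarantees that we know of need assumptions on the topology: expansion \cite{py23}, a decomposition into a few well-connected clusters \cite{np22}, a random graph with independent noise \cite{wx26}, or a complete graph with additive error \cite{bgk13}. In the first three the graph has to be explored, whereas here only the signs are unknown, so the bounds are not directly comparable. The idea that a polynomially small bias along walks can be exploited at polynomial cost appears in work on linear programs for Max-Cut \cite{os19,hst20}. The second of these papers handles general graphs by partitioning them into parts of low threshold rank, following \cite{abs15}. Our decomposition is in the same spirit. It has the further tasks of amplifying the noise by only a constant and of converting extra queries into shorter walks. Other borrowed tools are credited where they are used.

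\section{Preliminaries and notation}
Let $G=(V,E)$ be a simple connected graph with $n$ nodes and $m$ edges. Throughout, $n$ exceeds a suitable absolute constant, and all constants in $\scO(\cdot)$ and $\Omega(\cdot)$ are absolute. A labeling is specified by a two-clustering $x\in\{-1,+1\}^V$ and a set $F\subseteq E$ of flipped edges: $Y_{uv}=x_ux_v$ if $uv\notin F$, and $Y_{uv}=-x_ux_v$ otherwise. It is \emph{$p$-stochastic} if $F$ is random with $\Pr(e\in F)\le p<\frac12$ for every edge $e$. The \emph{parity} of a walk is the product of the labels along it.

A \emph{$(d,\ell)$-learner} knows $G$ and, before seeing any label, selects a query set $E_0\subseteq E$ with $|E_0|\le dn$. Given a test edge $e\in E\setminus E_0$, it probes at most $\ell$ labels of $E_0$, possibly adaptively, and outputs a prediction $\hat Y_e$. Different predictions may share random bits, which are independent of the labeling. They share no information about the labels: every label used for $e$ is charged to $e$.

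Let $M$ be the number of wrongly predicted test edges. The learner has \emph{optimality factor} $\rho$ on $G$ if $\E M\le\rho\,p\,m$ for all $p$ and all $p$-stochastic labelings. We begin with the lower bound.

\begin{theorem}\label{t:lower}
For all $2\le d\le n/8$ and $\ell\ge2$ there is a connected $n$-node graph on which every $(d,\ell)$-learner has optimality factor
$\Omega\bigl(1+\frac{\ln n}{\ln d\,\ln\ell}\bigr)$.
\end{theorem}

The proof combines Erd\H{o}s's deletion argument \cite{erd59} with the standard expansion over even subgraphs, which is also the starting point of \cite{wx26}.

\begin{proof}
On the clique at least half of the edges are test edges, and independent flips force a factor of at least $\frac12$. Let $h=\lfloor \ln n/(2\ln(8d))\rfloor$. If $h=0$ we are done, so assume $h\ge1$.

A random graph with edge probability $8d/n$ has $4d(n-1)$ edges in expectation. Its expected number of cycles of length at most $2h$ is at most $(8d)^{2h}\le n$. Deleting an edge from each such cycle, and joining the components by bridges, gives a connected graph with $m\ge2dn$ and girth larger than $2h$.

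Put $L=\ell+1$, $\tau=(2L)^{-3/h}$ and $p=(1-\tau)/2\le 3\ln(2L)/(2h)$. Draw $x$ uniformly, and flip the edges independently with probability $p$. For a set $S$ of at most $L$ edges and $y\in\{-1,+1\}^S$, Fourier inversion gives
\[
\Pr(Y_S=y)=2^{-|S|}\sum_{C}\tau^{|C|}\prod_{e\in C}y_e~,
\]
where $C$ ranges over the subsets of $S$ in which all degrees are even.

A cycle in $S$ has length in $((j-1)h,jh]$ for some $j\ge3$, and it can then be cut into $j$ arcs of length at most $h$. By the girth condition each arc is determined by its endpoints, so there are at most $(2L)^j$ such cycles. The sum of $\tau^{|C|}$ over all cycles in $S$ is therefore at most $\sum_{j\ge3}(2L)^{3-2j}\le\frac1{100}$. Every even subgraph is an edge-disjoint union of cycles, so the sum of $\tau^{|C|}$ over all nonempty even $C$ is at most $\exp(\frac1{100})-1\le\frac12$. Hence
\[
\Pr(Y_S=y)\ge\tfrac12\,2^{-|S|}~.
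\]

Fix the learner's random bits and a test edge $e$. The prediction is a decision tree of depth at most $\ell$ that does not read $Y_e$. A leaf, together with the value of $Y_e$ that contradicts it, is a pattern on at most $L$ edges. These patterns are disjoint, and their total probability under uniformly random labels is $\frac12$. So $e$ is mispredicted with probability at least $\frac14$, and $\E M\ge m/8$. By averaging, this also holds for some fixed $x$. The factor is thus at least $1/(8p)\ge h/(12\ln(2L))$.
\end{proof}

\section{Algorithms and their analysis}
From now on we assume $(\ln\ln n)^2\le d\le n$ and set
\[
k=\frac{6\ln n}{\ln d}~,\qquad\text{so that}\qquad 6\le k\le\ln n~.
\]
We first record what one path can do. For every integer $j\ge1$, the greedy algorithm of \cite{addjs93} finds in polynomial time a subgraph with $\scO(n^{1+1/j})$ edges in which the endpoints of each edge of $G$ are at distance at most $2j-1$. Taking $j=\lceil2\ln n/\ln d\rceil$ and using a union bound gives the following.

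\begin{fact}\label{f:spanner}
There is a set $H_0\subseteq E$ of $\scO(n\sqrt d)$ edges such that the endpoints of every $e\in E$ are joined by a path $\Path(e)\subseteq H_0$ of length at most $k$. Predicting the parity of $\Path(e)$ has optimality factor at most $k+1$.
\end{fact}

No label-independent choice of single paths does better. On the graph in the proof of Theorem~\ref{t:lower}, every path that closes a test edge has length at least $2h$. Under independent flips with $p=1/(4h)$ its parity is wrong with constant probability, so the factor is $\Omega(h)$. To go further we have to combine many unreliable paths.

It is convenient to make the graph bipartite. Orient the edges arbitrarily, give each node a left and a right copy, and attach the edge $u\to v$ to the left copy of $u$ and the right copy of $v$. Both copies of a node inherit its value of $x$. The edges, labels and flips are unchanged. Functions on nodes and random walks will always refer to this split graph, which has $2n$ nodes.

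For weights $\omega:E\to[0,\infty)$ and a scalar or vector-valued function $f$ on the nodes, let
\[
\scE_\omega(f)=\sum_{uv\in E}\omega(uv)\,|f_u-f_v|^2~,
\]
where $|\cdot|$ is the Euclidean norm. A probability distribution $\nu$ on $E$ defines a reversible random walk on the set $V_\nu$ of nodes that it touches. Its stationary distribution and transition matrix are
\[
\pi(u)=\tfrac12\sum_{e\ni u}\nu(e)~,\qquad P(u,v)=\frac{\nu(uv)}{2\pi(u)}~.
\]
We write $\|f\|_2^2=\sum_u\pi(u)|f_u|^2$ and $\|f\|_\infty=\max_{u\in V_\nu}|f_u|$. For $16\le B\le n$ let
\[
t(B)=4\Bigl\lceil 2k\ln\frac{2\ln(8n)}{\ln B}\Bigr\rceil+1\le(\ln n)^2~.
\]
We say that $\nu$ is \emph{mixing} if
\begin{align}
P^{t(B)}(u,v)&\le B\,\pi(v) &&\text{for all $u,v\in V_\nu$ and $16\le B\le n$,}\label{e:mix}\\
\|f-\E_\pi f\|_2^2&\le(\ln n)^2\,\scE_\nu(f) &&\text{for all $f$.}\label{e:gap}
\end{align}
A \emph{piece} is a pair $(\nu,\omega)$, where $\nu$ is mixing, $\omega\ge0$ has total mass $\omega(E)\ge\frac12$, and
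\begin{equation}\label{e:dom}
\scE_\omega(f)\le\scE_\nu(f)\qquad\text{for all $f$.}
\end{equation}
Here $\nu$ weighs training edges, and $\omega$ weighs the test edges that they serve. Applying \eqref{e:dom} to the indicator of a node gives
\begin{equation}\label{e:deg}
\sum_{e\ni u}\omega(e)\le2\pi(u)~.
\end{equation}
In particular, the edges in the support of $\omega$ have both endpoints in $V_\nu$.

Our first algorithm, \fit\ (Figure~\ref{f:fit}), handles a single piece. It describes each node by the average parities of random walks from that node to a few random landmarks. It then uses a small sample of training edges to learn how these features should be combined. The landmarks are random features in the sense of \cite{rr08}, and vectors replace signs as in \cite{gw95}.

\begin{figure}[h!]
\hrule\vspace{.06in}
\fit$(\nu,B)$\qquad Parameter: $(\ln n)^2\le B\le n$.\\
Set $t=t(B)$, $R=B^9$, $\delta=B^{-60}$, $N=\lceil B^{141}\rceil$.
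\begin{enumerate}\itemsep0pt
\item Draw independent landmarks $z_1,\dots,z_N$ from $\pi$.
\item For each $u\in V_\nu$ and each $j$, draw $N$ independent $P$-walks of length $3t$ from $u$, conditioned to end at $z_j$. Define
\[
\hat\kappa_j(u)=\frac{P^{3t}(u,z_j)}{\pi(z_j)}\times(\text{average parity of these walks}),
\]
with $\hat\kappa_j(u)=0$ if there is no such walk.
\item For $g=(g_1,\dots,g_N)$ with $g_j\in\R^N$ and $|g_j|\le R$, define $f^g_u=\frac1N\sum_j\hat\kappa_j(u)\,g_j$.
\item Draw $N^4$ independent edges from $\nu$. By a deterministic method, find $g$ such that $f=f^g$ minimizes, to within $\delta$, the average over these edges of
\[
\loss_{uv}(f)=|f_u-Y_{uv}f_v|^2+(1-|f_u|)_+^2+(1-|f_v|)_+^2~.
\]
\item Let $\theta_u=f_u/|f_u|$, or a fixed unit vector if $f_u=0$. On test edge $uv$, predict $+1$ if $\langle\theta_u,\theta_v\rangle\ge0$ and $-1$ otherwise.
\end{enumerate}
\hrule
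\caption{\label{f:fit}The rule for one piece. All test edges share the same random draws. Features are evaluated only at the endpoints of the sampled edges and of the test edge.}
\end{figure}

The proofs of the next three theorems are in the appendix.

\begin{theorem}\label{t:fit}
Let $(\nu,\omega)$ be a piece, let $(\ln n)^2\le B\le n$, and put $\eta=\min\{\frac12,\frac{\ln B}{t(B)}\}$. Then \fit\ makes at most $B^{850}$ nonadaptive probes per prediction, all in the support of $\nu$. For each $F\subseteq E$ there is an event $\scG_F$ of the random draws, of probability at least $1-n^{-2}$, on which, for every $x$,
\[
\omega\bigl(\{uv:\hat Y_{uv}\ne x_ux_v\}\bigr)\le\frac{67}{\eta}\,\nu(F)~.
\]
\end{theorem}

One walk of length $t$ amplifies the noise by a factor of $t$. The theorem reduces this to order $1+t/\ln B$. The reason is that the components of $x$ with eigenvalue at least $1-\eta$ for the signed walk are damped by only a polynomial in $B$ in $t$ steps. Polynomially many samples are therefore enough to restore them.

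\subsection{Refinements}
An arbitrary graph need not mix, and most of its edges cannot be queried. The next theorem deals with both problems. It does not involve the labels.

\begin{theorem}\label{t:dec}
For every graph $G$ there are a set $H_1\subseteq E$ of $\scO(n\,d^{1/4}\ln\ln n)$ edges, polynomially many pieces $(\nu_i,\omega_i)$ with each $\nu_i$ supported on $H_1$, coefficients $\alpha_i\ge0$, and weights $w\ge0$, such that
\[
w(e)+\sum_i\alpha_i\,\omega_i(e)=1\quad\text{for all $e\in E$,}
\qquad\text{and}\qquad w(E)\le\frac m{\ln n}~.
\]
\end{theorem}

Since $\omega_i(E)\ge\frac12$, we have $\sum_i\alpha_i\le2m$. This is why passing to pieces costs only a constant factor in the number of mistakes. Figure~\ref{f:alg} shows the resulting learner.

\begin{figure}[h!]
\hrule\vspace{.06in}
\alg$(d,\ell)$\qquad Set $B=\ell^{1/900}$.\\
Selection: query $E_0=H_0\cup H_1$, given by Fact~\ref{f:spanner} and Theorem~\ref{t:dec}.\\
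Prediction on test edge $e$:
\begin{enumerate}\itemsep0pt
\item Probe $\Path(e)$. If $B<(\ln n)^2$, return its parity.
\item With probability $w(e)$, return the parity of $\Path(e)$. Otherwise select a piece, so that piece $i$ has overall probability $\alpha_i\omega_i(e)$.
\item Make the probes that \fit$(\nu_i,B)$ requires for $e$.
\item If all labels probed for $e$ agree with some two-clustering of $V$, return the parity of $\Path(e)$. Otherwise return the prediction of \fit.
\end{enumerate}
\hrule
\caption{\label{f:alg}The learner for arbitrary graphs. It does not need to know $p$.}
\end{figure}

\begin{theorem}\label{t:main}
Let $(\ln\ln n)^2\le d\le n$ and $\ln n\le\ell\le n$. On every connected $n$-node graph, \alg\ is a $(d,\ell)$-learner. For every $p$ and every $p$-stochastic labeling it satisfies
\[
\E M=\scO\Bigl(1+\frac{\ln n}{\ln d\,\ln\ell}\,\ln\frac{2\ln n}{\ln\ell}\Bigr)\,p\,m~.
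\]
\end{theorem}

The last logarithm is at most $\ln\ln n$. Hence, up to constants, the bound is never worse than that of Fact~\ref{f:spanner}, and it saves a factor of order at least $\min\{k,\ln\ell/\ln\ln n\}$. Together with Theorem~\ref{t:lower} it shows that, for a constant factor on all graphs,
\[
\ln d\,\ln\ell=\Omega(\ln n)\ \text{ is necessary,}\qquad
\ln d\,\ln\ell\ge\ln n\ln\ln n\ \text{ is sufficient.}
\]
At the smallest budget, $d=(\ln\ln n)^2$, the choice $\ell=n^{1/\sqrt{\ln d}}=n^{o(1)}$ also gives a constant factor. With that budget, single paths have worst-case factor $\Omega(\ln n/\ln\ln\ln n)$. Finally, \alg\ probes nonadaptively, whereas Theorem~\ref{t:lower} allows adaptive probes. So adaptivity is worth at most a factor $\scO(\ln\ln n)$ in the worst case.

\subsection{Complexity analysis and implementation}
We count operations on real numbers, including powers and logarithms, and do not analyze bit complexity.

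\begin{theorem}\label{t:time}
The query set and the pieces of \alg\ can be computed deterministically in polynomial time. After polynomial-time random preprocessing that does not use the labels, each prediction takes time polynomial in $\ell$.
\end{theorem}
\begin{proof}
The proof of Theorem~\ref{t:dec} makes polynomially many calls to the algorithm of \cite{bss12}, to the local search of Lemma~\ref{l:search}, and to the packing semidefinite program of Lemma~\ref{l:test}. The constants in the two lemmas leave room for a relative error of one percent, both in the initial singular value and in the optimum of the program.

Conditioned walks can be sampled step by step from the powers of $P$, and all draws can be made in advance. In Step~4 of Figure~\ref{f:fit}, the quantities $|f_u|^2$ and $|f_u-Y_{uv}f_v|^2$ are linear in the Gram matrix of $g$, and $s\mapsto(1-\sqrt s)_+^2$ is convex. This step is therefore a convex program over $N\times N$ positive semidefinite matrices with diagonal at most $R^2$. Its size, its range of values and $1/\delta$ are all polynomial in $\ell$. Agreement with a two-clustering is checked by a traversal of the probed edges.
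\end{proof}

We have not optimized the exponents. As they stand, the results are asymptotic, and we make no claim about practical performance.

\section{Conclusions and open problems}
We have determined, up to a factor $\scO(\ln\ln n)$, how the accuracy of active link classification depends jointly on the size of the training set and on the part of it that one prediction reads. We do not know whether the factor $\ln(2\ln n/\ln\ell)$ in Theorem~\ref{t:main} is needed. It enters only through the mixing time $t(B)$. It is also open whether the same tradeoff holds for constant $d$, and whether deterministic predictions can attain it.

\begin{thebibliography}{99}\itemsep0pt

\bibitem{addjs93}
Alth\"ofer, I., Das, G., Dobkin, D., Joseph, D., and Soares, J.
On sparse spanners of weighted graphs.
\emph{Discrete \& Computational Geometry}, 9:81--100, 1993.

\bibitem{abs15}
Arora, S., Barak, B., and Steurer, D.
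Subexponential algorithms for unique games and related problems.
\emph{Journal of the ACM}, 62(5), 2015.

\bibitem{bss12}
Batson, J., Spielman, D.A., and Srivastava, N.
Twice-Ramanujan sparsifiers.
\emph{SIAM Journal on Computing}, 41(6):1704--1721, 2012.

\bibitem{bgk13}
Bonchi, F., Garc\'ia-Soriano, D., and Kutzkov, K.
Local correlation clustering. arXiv:1312.5105, 2013.

\bibitem{cgvz12}
Cesa-Bianchi, N., Gentile, C., Vitale, F., and Zappella, G.
A correlation clustering approach to link classification in signed networks.
In \emph{COLT}, 2012. Full version: arXiv:1301.4769.

\bibitem{cgvz13}
Cesa-Bianchi, N., Gentile, C., Vitale, F., and Zappella, G.
A linear time active learning algorithm for link classification (full version).
arXiv:1301.4767, 2013.

\bibitem{dsc96}
Diaconis, P. and Saloff-Coste, L.
Logarithmic Sobolev inequalities for finite Markov chains.
\emph{Annals of Applied Probability}, 6(3):695--750, 1996.

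\bibitem{erd59}
Erd\H{o}s, P. Graph theory and probability.
\emph{Canadian Journal of Mathematics}, 11:34--38, 1959.

\bibitem{gw95}
Goemans, M.X. and Williamson, D.P.
Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming.
\emph{Journal of the ACM}, 42(6):1115--1145, 1995.

\bibitem{haj26}
Hajiaghayi, M.
Logarithmic embeddings into probabilistic spanning trees for distances and capacities.
arXiv:2611.05189, 2026.

\bibitem{ha53}
Harary, F. On the notion of balance of a signed graph.
\emph{Michigan Mathematical Journal}, 2(2):143--146, 1953.

\bibitem{hst20}
Hopkins, S.B., Schramm, T., and Trevisan, L.
Subexponential LPs approximate Max-Cut. In \emph{FOCS}, 2020. arXiv:1911.10304.

\bibitem{ks96}
Koml\'os, J. and Szemer\'edi, E. Topological cliques in graphs II.
\emph{Combinatorics, Probability and Computing}, 5:79--90, 1996.

\bibitem{klb09}
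Kunegis, J., Lommatzsch, A., and Bauckhage, C.
The Slashdot Zoo: Mining a social network with negative edges. In \emph{WWW}, 2009.

\bibitem{np22}
Neumann, S. and Peng, P.
Sublinear-time clustering oracle for signed graphs. In \emph{ICML}, 2022.

\bibitem{os19}
O'Donnell, R. and Schramm, T.
Sherali--Adams strikes back. In \emph{CCC}, 2019. arXiv:1812.09967.

\bibitem{py23}
Peng, P. and Yoshida, Y.
Sublinear-time algorithms for Max Cut, Max E2Lin$(q)$, and Unique Label Cover on expanders. In \emph{SODA}, 2023.

\bibitem{rr08}
Rahimi, A. and Recht, B.
Weighted sums of random kitchen sinks: Replacing minimization with randomization in learning. In \emph{NIPS}, 2008.

\bibitem{sch38}
Schoenberg, I.J. Metric spaces and positive definite functions.
\emph{Transactions of the AMS}, 44:522--536, 1938.

\bibitem{sion58}
Sion, M. On general minimax theorems.
\emph{Pacific Journal of Mathematics}, 8:171--176, 1958.

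\bibitem{wx26}
Wan, M. and Xu, L.
The $\kappa\rho^2=1$ threshold: Noise breaks the birthday scale. arXiv:2612.04105, 2026.

\end{thebibliography}

\section{Appendix with missing proofs}

\begin{proof}[Proof of Theorem~\ref{t:fit}]
A prediction reads the $N^4$ sampled edges, and $N^2$ walks from each of at most $2N^4+2$ nodes. Since $t\le(\ln n)^2\le B$, this is at most $N^4+3tN^2(2N^4+2)\le B^{850}$ labels.

Put $\beta=\nu(F)$, $K=BR=B^{10}$ and $\scL(f)=\sum_e\nu(e)\,\loss_e(f)$. Note that $2\le1/\eta\le B$ and $(1-\eta)^{-t}\le\exp(2\eta t)\le B^2$.

\medskip\noindent\textbf{Part 1: the signed walk.}
The matrix $T(u,v)=P(u,v)Y_{uv}$ is a self-adjoint contraction of $L^2(\pi)$. By \eqref{e:mix} and the stationarity of $\pi$, we have $|T^j(u,v)|\le P^j(u,v)\le B\pi(v)$ for all $j\ge t$. Hence $|\hat\kappa_j(u)|\le B$ and $\|f^g\|_\infty\le K$. Moreover, for every scalar or vector-valued $y$,
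\begin{equation}\label{e:smooth}
\|T^ty\|_\infty\le B\|y\|_2~.
\end{equation}

Let $\bar x$ be the orthogonal projection of $x$ on the span of the eigenvectors of $T$ with eigenvalue at least $1-\eta$. Since $I-T$ is positive semidefinite and $\langle x,(I-T)x\rangle_\pi=2\beta$,
\begin{equation}\label{e:proj}
\|x-\bar x\|_2^2\le2\beta/\eta~.
\end{equation}
Negative powers of $T$ will be taken on that span, where $T^{-t}$ has norm at most $B^2$. Let $g^*=T^{-3t}\bar x$. By \eqref{e:smooth}, $\|g^*\|_\infty\le B\|T^{-4t}\bar x\|_2\le R$.

Let $\kappa(u,z)=T^{3t}(u,z)/\pi(z)$. Then $\bar x_u=\E_{z\sim\pi}[\kappa(u,z)g^*(z)]$. Given the landmarks, $\hat\kappa_j(u)$ is an average of $N$ independent variables in $[-B,B]$ with mean $\kappa(u,z_j)$.

\medskip\noindent\textbf{Part 2: the good event.}
Let $\scG_F$ be the event that all of the following hold.
\begin{itemize}
\item[(a)] $|\hat\kappa_j(u)-\kappa(u,z_j)|\le\delta/R$ for all $u$ and $j$.
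\item[(b)] $\bigl|\frac1N\sum_j\kappa(u,z_j)g^*(z_j)-\bar x_u\bigr|\le\delta$ for all $u$.
\item[(c)] For every admissible $g$, the average of $\loss_e(f^g)$ over the sampled edges is within $\delta$ of $\scL(f^g)$.
\end{itemize}
This event does not depend on $x$. To see this, replace $x$ by $\xi x$ for a sign vector $\xi$, keeping $F$ fixed. Then $\kappa(u,z_j)$ and $\hat\kappa_j(u)$ are multiplied by $\xi_u\xi_{z_j}$, while $\bar x$ and $g^*$ are multiplied by $\xi$. The substitution $g_j\mapsto\xi_{z_j}g_j$ turns $f^g$ into $\xi f^g$ and preserves every loss.

By Hoeffding's inequality, each single condition in (a) and (b) fails with probability at most $2\exp(-N\delta^2/(2K^2))\le2\exp(-B/2)$. There are at most $2n(N+1)$ such conditions, and $B\ge(\ln n)^2$. So (a) and (b) hold with probability at least $1-n^{-2}/2$.

For (c), condition on the landmarks and the walks. The number $\sqrt{\loss_{uv}(f)}$ is the length of the vector $\bigl(f_u-Y_{uv}f_v,\,(1-|f_u|)_+,\,(1-|f_v|)_+\bigr)$. Therefore
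\begin{equation}\label{e:lip}
\Bigl(\sqrt{\loss_{uv}(f)}-\sqrt{\loss_{uv}(f')}\Bigr)^2\le3|f_u-f'_u|^2+3|f_v-f'_v|^2~.
\end{equation}
All losses of the functions $f^g$ lie in $[0,6K^2]$. By \eqref{e:lip}, moving each $g_j$ by at most $\delta/(48KB)$ changes each loss by at most $\delta/4$. The admissible $g$ have a net of this precision with at most $(144K^2/\delta)^{N^2}=\exp(\scO(N^2\ln B))$ points. At one point of the net, a deviation larger than $\delta/2$ has probability at most
\[
2\exp\bigl(-N^4\delta^2/(72K^4)\bigr)\le2\exp(-N^2B)~.
\]
A union bound shows that (c) fails with probability at most $n^{-2}/2$. From now on assume that $\scG_F$ holds.

\medskip\noindent\textbf{Part 3: the fitted function has small loss.}
Let $\mathbf e$ be a unit vector of $\R^N$, and let $f^*=f^g$ for the admissible choice $g_j=g^*(z_j)\,\mathbf e$. By (a) and (b), $\|f^*-\bar x\,\mathbf e\|_\infty\le2\delta$. Also, $\scL(x\,\mathbf e)=4\beta$. Minkowski's inequality, \eqref{e:lip} and \eqref{e:proj} give
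\[
\sqrt{\scL(f^*)}\le2\sqrt\beta+\sqrt6\,\bigl(\sqrt{2\beta/\eta}+2\delta\bigr)~,
\]
so $\scL(f^*)\le3(4\beta+12\beta/\eta+24\delta^2)\le42\beta/\eta+\delta$. By (c), the function $f=f^g$ found in Step~4 satisfies
\begin{equation}\label{e:loss}
\scL(f)\le\scL(f^*)+3\delta\le42\beta/\eta+4\delta~.
\end{equation}

\medskip\noindent\textbf{Part 4: the case $\beta\ge\delta$.}
Here $\scL(f)\le44\beta/\eta$. Projection on the unit ball is $1$-Lipschitz and odd, and it maps $f_u$ to a point at distance $(1-|f_u|)_+$ from $\theta_u$. Hence $|\theta_u-Y_{uv}\theta_v|^2\le3\,\loss_{uv}(f)$. Put $h_u=x_u\theta_u$. On unflipped edges we have $|h_u-h_v|=|\theta_u-Y_{uv}\theta_v|$, and on flipped ones $|h_u-h_v|\le2$. By \eqref{e:dom},
\[
\scE_\omega(h)\le\scE_\nu(h)\le3\scL(f)+4\beta\le134\beta/\eta~.
\]
If $\hat Y_{uv}\ne x_ux_v$, then $\langle h_u,h_v\rangle\le0$, and so $|h_u-h_v|^2\ge2$. The claim follows.

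\medskip\noindent\textbf{Part 5: the case $\beta<\delta$.}
Now the sampling error in \eqref{e:loss} may exceed the noise. We show that it is too small to matter at any single node. We have $\beta/\eta\le B\delta$ and $\scL(f)\le44B\delta$, so
\[
\scE_\nu(xf)\le\scL(f)+4K^2\beta\le5K^2\delta~.
\]
Let $c=\E_\pi[xf]\in\R^N$, and note that $|c|\le K$. By \eqref{e:gap}, $\|f-xc\|_2=\|xf-c\|_2\le K\sqrt{5B\delta}$. Averaging the inequality $1-|c|\le(1-|f_u|)_++|x_uf_u-c|$ over $\pi$ gives $1-|c|\le\sqrt{\scL(f)}+K\sqrt{5B\delta}$. Hence $|c|\ge\frac12$.

Let $f^\circ_u=\frac1N\sum_j\kappa(u,z_j)g_j$. By (a), $\|f-f^\circ\|_\infty\le\delta$. Using \eqref{e:proj},
\[
\|f^\circ-\bar xc\|_2\le\delta+K\sqrt{5B\delta}+K\sqrt{2B\delta}\le4K\sqrt{B\delta}~.
\]
Furthermore, $f^\circ-\bar xc=T^{2t}y$, where
\[
y_u=\frac1N\sum_j\frac{T^t(u,z_j)}{\pi(z_j)}\,g_j-(T^{-2t}\bar x)_u\,c~,
\qquad\|y\|_2\le K+B^4K\le2B^4K~.
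\]
By \eqref{e:smooth}, self-adjointness and the Cauchy--Schwarz inequality,
\[
\|T^{2t}y\|_\infty^2\le B^2\|T^ty\|_2^2\le B^2\,\|y\|_2\,\|T^{2t}y\|_2\le8B^6K^2\sqrt{B\delta}=8B^{-7/2}~.
\]
It follows that $\|f-\bar xc\|_\infty\le\frac18$.

Call $u$ good if $|\bar x_u-x_u|\le\frac14$. For such $u$ we have $|x_uf_u-c|\le\frac18+\frac14|c|\le\frac12|c|$. So $x_uf_u$ is nonzero and makes an angle of at most $30^\circ$ with $c$. If $u$ and $v$ are both good, then $\langle x_uf_u,x_vf_v\rangle>0$, and hence $\hat Y_{uv}=x_ux_v$. By \eqref{e:proj}, the nodes that are not good have $\pi$-mass at most $32\beta/\eta$. By \eqref{e:deg}, the edges touching them have $\omega$-mass at most $64\beta/\eta$.
\end{proof}

The proof of Theorem~\ref{t:dec} uses two lemmas. The first one finds a mixing walk inside any nonnegative matrix. Obtaining expansion by maximizing a density functional is an idea familiar from sublinear expanders \cite{ks96}. Here the functional is an $\ell_r\to\ell_2$ norm ratio, and its local maxima satisfy enough of a hypercontractive inequality. The passage from hypercontractivity to mixing is classical, see \cite{dsc96}. We write $\|X\|$ for the spectral norm of a matrix, and $|\psi|_r$ for the $\ell_r$ norm of a vector.

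\begin{lemma}\label{l:search}
Let $X\ne0$ be a nonnegative matrix supported on $E$, whose rows and columns are indexed by sets of left and right nodes. In polynomial time one can find nonnegative unit vectors $a,b$ such that $Z=a^\top Xb\ge\frac12n^{-1/(2k)}\|X\|$ and the distribution $\nu(uv)=a_uX_{uv}b_v/Z$ is mixing.
\end{lemma}

\begin{proof}
Discard the zero columns of $X$. Put $S=X^\top X$, $\gamma=1+1/k$ and $r=2/\gamma\in(1,2)$. For nonzero $\psi\ge0$ define
\[
J(\psi)=\ln\frac{\psi^\top S\psi}{|\psi|_r^2}-\frac{|\mathrm{supp}\,\psi|}{n}~.
\]
We have $|\psi|_2^2\le|\psi|_r^2\le n^{1/k}|\psi|_2^2$. Thus $J\le\ln\|X\|^2$ everywhere, and a nonnegative top eigenvector of $S$ has $J\ge\ln(n^{-1/k}\|X\|^2)-1$. We start a local search from this vector.

Given the current $\psi$, define on its support
\[
Q(u,v)=\frac{S_{uv}\psi_v}{(S\psi)_u}~,\qquad
\varpi(u)=\frac{\psi_u(S\psi)_u}{\psi^\top S\psi}~,\qquad
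\sigma(u)=\frac{\psi_u^r}{|\psi|_r^r}~.
\]
The Markov matrix $Q$ is self-adjoint and positive semidefinite on $L^2(\varpi)$. If $g\ge0$ is a nonzero function on the support, with $\zeta$ zeros, then
\begin{equation}\label{e:move}
J(\psi g)-J(\psi)=\ln\frac{\langle g,Qg\rangle_\varpi}{\|g\|_{L^r(\sigma)}^2}+\frac\zeta n~.
\end{equation}
Let $s^*=\lceil2k\ln(20\ln(8n))\rceil$ and $\chi_z=\mathbf 1_z/\varpi(z)$. For each $z$ in the support, the candidates for $g$ are
\[
\mathbf 1-\mathbf 1_z\ \ (\text{if nonzero}),\qquad
\mathbf 1-\tfrac1n\mathbf 1_z,\qquad
(Q^i\chi_z)^{\gamma^j}\ \ (0\le i\le2s^*,\ 1\le j\le s^*).
\]
While some candidate increases $J$ by more than $n^{-3}$, replace $\psi$ by $\psi g$. The search stops after $\scO(n^3\ln n)$ moves. We now read off what \eqref{e:move} says at the final $\psi$.

For the first candidate, $\langle g,Qg\rangle_\varpi\ge1-2\varpi(z)$ and $\|g\|_{L^r(\sigma)}\le1$. So $1-2\varpi(z)\le\exp(n^{-3}-n^{-1})$, which gives
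\begin{equation}\label{e:min}
\varpi(z)\ge\frac1{8n}~.
\end{equation}
This is also true if the support is a single point.

For the second candidate put $\varepsilon=1/n$. Then $\langle g,Qg\rangle_\varpi\ge1-2\varepsilon\varpi(z)$. Since $1-(1-\varepsilon)^r\ge r\varepsilon(1-\varepsilon)$, we also have $\|g\|^2_{L^r(\sigma)}\le\exp(-2\varepsilon(1-\varepsilon)\sigma(z))$. Using $\ln(1-y)\ge-y/(1-y)$, we get
\[
(1-\varepsilon)\,\sigma(z)\le\frac{\varpi(z)}{1-2\varepsilon}+\frac{\varepsilon^2}2~.
\]
By \eqref{e:min}, this implies $\sigma\le(1+8/n)\varpi$.

In the rest of the proof, $\|\cdot\|_q$ is the norm of $L^q(\varpi)$. Since $\gamma\le7/6$, every candidate of the third kind satisfies
\begin{equation}\label{e:hyper}
\|Qg\|_2^2\le\langle g,Qg\rangle_\varpi\le\exp(n^{-3})\,(1+8/n)^\gamma\,\|g\|_r^2\le\exp(10/n)\,\|g\|_r^2~.
\end{equation}
Fix $z$ and $1\le s\le s^*$, and put $f_j=Q^{s+j}\chi_z$ and $q_j=2\gamma^j$. For $0\le j<s$ the function $g=f_j^{\gamma^{j+1}}$ is a candidate, and $f_{j+1}^{\gamma^{j+1}}\le Qg$ by Jensen's inequality. As $g^r=f_j^{q_j}$, inequality \eqref{e:hyper} gives
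\[
\|f_{j+1}\|_{q_{j+1}}^{q_{j+1}}\le\exp(10/n)\,\|f_j\|_{q_j}^{q_{j+1}}~.
\]
Therefore $\|f_s\|_{q_s}\le\exp(5s/n)\|f_0\|_2$. On the other hand, $\|f_0\|_2^2=f_s(z)\le(8n)^{1/q_s}\|f_s\|_{q_s}$ by \eqref{e:min}. Together these give $\|Q^s\chi_z\|_2^2\le\exp(10s/n)(8n)^{\gamma^{-s}}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{e:ultra}
\frac{Q^{2s}(u,v)}{\varpi(v)}=\langle Q^s\chi_u,Q^s\chi_v\rangle_\varpi\le\exp(10s/n)\,(8n)^{\gamma^{-s}}\qquad(1\le s\le s^*)~.
\end{equation}

Set $b=\psi/|\psi|_2$ and $a=X\psi/|X\psi|_2$. Then
\[
Z^2=\frac{\psi^\top S\psi}{|\psi|_2^2}\ge\exp(J(\psi))\ge\exp(-1)\,n^{-1/k}\|X\|^2~,
\]
as required. The walk of $\nu$ moves from a right node $v$ to a left node $u$ with probability $(X\psi)_uX_{uv}/(S\psi)_v$. It moves from $u$ to a right node $v'$ with probability $X_{uv'}\psi_{v'}/(X\psi)_u$. So on the right nodes we have $P^2=Q$ and $\pi=\varpi/2$.

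To check \eqref{e:mix}, write $t(B)=4s+1$, and note that $s\le s^*$. Since $\ln\gamma\ge1/(2k)$, we have $(8n)^{\gamma^{-s}}\le\sqrt B$. A walk is at a right node after at most one step. By \eqref{e:ultra}, $4s$ steps later its density with respect to $\pi$ is at most $4\sqrt B\le B$. A further step cannot increase the maximum density.

To check \eqref{e:gap}, take $s=s^*$ in \eqref{e:ultra}, which gives $\mathrm{tr}\,Q^{2s^*}\le\exp(10s^*/n+1/20)\le\frac32$. Hence, apart from one eigenvalue equal to $1$, all eigenvalues of $Q$ are at most $2^{-1/(2s^*)}$. The nonzero eigenvalues of $P$ are the positive and negative square roots of the nonzero eigenvalues of $Q$. So the second largest eigenvalue of $P$ is at most $2^{-1/(4s^*)}\le1-1/(8s^*)$. Since $\scE_\nu(f)=2\langle f,(I-P)f\rangle_\pi$, the variance of $f$ under $\pi$ is at most $4s^*\scE_\nu(f)\le(\ln n)^2\scE_\nu(f)$.
\end{proof}

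Reweighting by $a$ and $b$ does not preserve the multiplicative guarantee of a sparsifier. Only an additive guarantee on bounded functions survives. The second lemma recovers a multiplicative inequality by giving up part of the test weight.

\begin{lemma}\label{l:test}
Let $\nu$ be a probability distribution on $E$, and let $\mu\ge0$. Suppose that
\[
\Bigl|\sum_{uv\in E}\bigl(\mu(uv)-\nu(uv)\bigr)\langle h_u,h_v\rangle\Bigr|\le\frac1{16}
\]
for every assignment $h$ of unit vectors to the nodes. Then some $\omega$ with $0\le\omega\le\mu$ satisfies \eqref{e:dom} and $\omega(E)\ge0.54$.
\end{lemma}

\begin{proof}
Write $\Delta_{uv}=|f_u-f_v|^2$. The expression $\omega(E)+\scE_\nu(f)-\scE_\omega(f)$ is affine in $\omega$, which ranges over the compact convex set $0\le\omega\le\mu$. It is also affine in the Gram matrix of $f$, which ranges over a convex cone. Its infimum over $f$ equals $\omega(E)$ if \eqref{e:dom} holds, and $-\infty$ otherwise. By the minimax theorem \cite{sion58}, the largest feasible value of $\omega(E)$ is
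\[
\inf_f\Bigl[\scE_\nu(f)+\sum_e\mu(e)\,(1-\Delta_e)_+\Bigr]~.
\]
Fix $f$. The Gaussian kernel is positive semidefinite \cite{sch38}, so there are unit vectors with $\langle h_u,h_v\rangle=\exp(-\Delta_{uv})$. By convexity, $(1-\Delta)_+\ge\exp(-\Delta)-\exp(-1)$ for all $\Delta\ge0$. The hypothesis, applied to a constant $h$, also gives $\mu(E)\le\frac{17}{16}$. Therefore
\begin{align*}
\sum_e\mu(e)(1-\Delta_e)_+
&\ge\sum_e\nu(e)\exp(-\Delta_e)-\tfrac1{16}-\tfrac{17}{16}\exp(-1)\\
&\ge1-\scE_\nu(f)-\tfrac1{16}-\tfrac{17}{16}\exp(-1)\ \ge\ 0.54-\scE_\nu(f)~.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:dec}]
We use the following result of \cite{bss12}. Given weights $w\ge0$ on a graph with at most $2n$ nodes, and $0<\varepsilon<1$, one can compute in deterministic polynomial time weights $\tilde w\ge0$, supported on $\scO(n/\varepsilon^2)$ edges of the support of $w$, such that $|\scE_{\tilde w}(f)-\scE_w(f)|\le\varepsilon\,\scE_w(f)$ for all $f$.

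Put $\lambda=\frac18n^{-1/(2k)}=\frac18d^{-1/12}$. Start from $w\equiv1$, and perform the following round until $w(E)\le m/\ln n$.

\medskip\noindent\textbf{Sparsifying.}
Let $W=w(E)$ and $D_u=\sum_{e\ni u}w(e)$, and ignore the nodes with $D_u=0$. Compute $\tilde w$ with $\varepsilon=\lambda/32$, and add its support to $H_1$. Define the left-by-right matrices
\[
A_{uv}=\frac{w(uv)}{\sqrt{D_uD_v}}~,\qquad\tilde A_{uv}=\frac{\tilde w(uv)}{\sqrt{D_uD_v}}~.
\]
Since $\scE_w(f)\le2\sum_uD_u|f_u|^2$, the difference of the two Laplacians, multiplied on both sides by $\mathrm{diag}(D)^{-1/2}$, has norm at most $2\varepsilon$. The matrix $A-\tilde A$ is an off-diagonal block of it. Hence $\|A-\tilde A\|\le\lambda/16$.

\medskip\noindent\textbf{Extracting pieces.}
Give each node $u$ a budget $D_u$, and let $U$ denote the set of nodes whose budget is not yet exhausted. Repeat the following while the edges inside $U$ have $w$-weight at least $W/2$.

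Test the submatrix $A_U$ on the vectors $(\sqrt{D_u})$ indexed by the left and by the right nodes of $U$. Both have squared length at most $W$, so $\|A_U\|\ge\frac12$ and $\|\tilde A_U\|\ge\frac14$. Lemma~\ref{l:search}, applied to $\tilde A_U$, gives unit vectors $a,b$ supported in $U$, a number $Z\ge\lambda$, and a mixing distribution $\nu(uv)=a_u\tilde A_{uv}b_v/Z$ supported on $H_1$.

Let $\mu(uv)=a_uA_{uv}b_v/Z$. For unit vectors $h_u$, applying the spectral norm bound in each coordinate and then the Cauchy--Schwarz inequality gives
\[
\frac1Z\Bigl|\sum_{u,v}(A-\tilde A)_{uv}\,\langle a_uh_u,b_vh_v\rangle\Bigr|\le\frac{\|A-\tilde A\|}Z\le\frac1{16}~.
\]
So Lemma~\ref{l:test} provides $\omega\le\mu$ such that $(\nu,\omega)$ is a piece.

Charge $c\,a_u^2$ to each left node $u$ and $c\,b_v^2$ to each right node $v$, with $c$ as large as the remaining budgets allow. Give the piece the coefficient $\alpha=cZ$. Each repetition exhausts a budget, so a round creates at most $2n$ pieces.

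\medskip\noindent\textbf{Updating $w$.}
Let $i$ range over the pieces of this round. For every edge $uv$, the Cauchy--Schwarz inequality and the budgets give
\[
\sum_i\alpha_i\omega_i(uv)\le A_{uv}\sum_ic_i\,a_{i,u}\,b_{i,v}\le A_{uv}\sqrt{D_uD_v}=w(uv)~.
\]
We subtract $\sum_i\alpha_i\omega_i$ from $w$, which therefore stays nonnegative. This maintains the identity in the statement.

When the round ends, edges of total weight more than $W/2$ touch exhausted nodes. So the total charge, which equals $2\sum_ic_i$, exceeds $W/2$. It follows that
\[
\sum_i\alpha_i\omega_i(E)\ge\frac\lambda2\sum_ic_i\ge\frac{\lambda W}8~.
\]
Each round thus multiplies $w(E)$ by at most $1-\lambda/8$, and there are $\scO(\lambda^{-1}\ln\ln n)$ rounds. Each of them adds $\scO(n\lambda^{-2})$ edges to $H_1$. Hence $|H_1|=\scO(n\,d^{1/4}\ln\ln n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Since $\ln\ln n\le\sqrt d$, the query set has size $\scO(nd^{3/4})$, which is at most $dn$ for large $n$.

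Suppose first that $B<(\ln n)^2$. Then the learner makes at most $k\le\ell$ probes and has factor at most $k+1$ by Fact~\ref{f:spanner}. In this case $\ln\ell=\scO(\ln\ln n)$ and $\ln(2\ln n/\ln\ell)=\Omega(\ln\ln n)$, so the claimed bound holds.

Now let $B\ge(\ln n)^2$. The number of probes is at most $k+B^{850}\le\ell$. Fix $x$ and $F$. If $F=\emptyset$, every prediction is the parity of a path, and there are no mistakes. So assume $F\ne\emptyset$.

Let $\scG^i_F$ and $\scG^i_\emptyset$ be the events of Theorem~\ref{t:fit} for piece $i$. We claim that, on $\scG^i_\emptyset$, Step~4 always returns the prediction of \fit\ when piece $i$ is selected. Indeed, suppose that the labels probed for $e=uv$ agree with a two-clustering $x'$. Then \fit\ behaves on $e$ exactly as it would on the noiseless labeling defined by $x'$. As $\omega_i(e)>0$, Theorem~\ref{t:fit} with no flips shows that it predicts $x'_ux'_v$. This is also the parity of $\Path(e)$, which proves the claim.

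The event $\scG^i_F\cap\scG^i_\emptyset$ fails with probability at most $2n^{-2}$. A mistake on $uv$ requires $uv\in F$ or $\hat Y_{uv}\ne x_ux_v$. Taking expectations over the learner's random bits,
\[
\E[M\mid F]\le|F|+\sum_ew(e)\,|F\cap\Path(e)|+\sum_i\alpha_i\Bigl(\frac{67}\eta\,\nu_i(F)+\frac{2\,\omega_i(E)}{n^2}\Bigr)~.
\]
Since $\sum_i\alpha_i\omega_i(E)\le m\le n^2/2$, the terms with $n^2$ in the denominator add up to at most $1\le|F|$. So for every $F$, empty or not,
\[
\E[M\mid F]\le2|F|+\sum_ew(e)\,|F\cap\Path(e)|+\frac{67}\eta\sum_i\alpha_i\,\nu_i(F)~.
\]
The right-hand side is linear in the indicator vector of $F$, so its expectation depends only on the marginal flip probabilities. Using $k\,w(E)\le m$ and $\sum_i\alpha_i\le2m$, we obtain $\E M\le(3+134/\eta)\,p\,m$. Finally, since $\ln B=\frac1{900}\ln\ell$ and $\ell\le n$,
\[
\frac1\eta\le2+\frac{t(B)}{\ln B}=\scO\Bigl(1+\frac{\ln n}{\ln d\,\ln\ell}\,\ln\frac{2\ln n}{\ln\ell}\Bigr)~.\qedhere
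\]
\end{proof}

\end{document}
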